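# THE OPTIMAL ACCURACY OF DETERMINISTIC SUBGRADIENT METHODS FOR VARIATIONAL INEQUALITIES WITH COMPUTATIONAL ERRORS IN A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a variational inequality on a convex set $C$ in a Hilbert space. Near the solution $u_*$, its operator $f$ is bounded by $M$ and satisfies a growth inequality, subject to a compatibility condition between $M$ and the growth function. Each step $P_C(x-\tau f(x))$ is computed with an error of size at most $\delta$. For every $k$, in dimension at least $2k+2$, we find the exact minimax distance to $u_*$ for deterministic methods which learn about $f$ and $C$ only from $k$ such steps. It is attained by a relaxed subgradient method whose averaging is performed exactly. For the growth $\langle f(x),x-u_*\rangle\ge\alpha\|x-u_*\|^2$ and an initial distance of at least $\rho=(M^2\delta/\alpha^2)^{1/3}$, the minimax distances decrease to $\rho$. Under the same growth, the best limiting accuracy of the unrelaxed method, in dimension at least two, is asymptotic to $2^{1/3}\rho$ as $\delta\to0$. This sharpens a theorem of Zaslavski, which gives the order $\delta^{1/4}$. In infinite dimension, the methods considered cannot improve the order $\delta^{1/3}$ even for subgradients of strongly convex functions.

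2020 *Mathematics Subject Classification*: 65K15, 47J20, 90C60.

*Key words and phrases*: Computational error, Hilbert space, Minimax optimality, Subgradient method, Variational inequality.

## 1. INTRODUCTION

Gradient-type methods with errors that do not tend to zero have been studied for a long time; see [8, 10, 11, 13-16] and the literature cited there. The usual conclusion is that the iterates enter a neighborhood of the solution whose size depends on the error level. Here we ask how small this neighborhood can be made, after a given number of steps, by any deterministic use of inexact subgradient steps. For a class of variational inequalities we answer the question exactly.

Let $X$ be a real Hilbert space, and let $B(x,r)$ denote the closed ball with center $x$ and radius $r$. For a nonempty closed convex set $C\subset X$, let $P_C$ be the metric projection onto $C$, and put $C_r=\{x:\|x-P_C(x)\|\le r\}$. We write $t_+=\max\{t,0\}$. Given $f:X\to X$, we look for a point $u_*$ such that

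$$u_*\in C,\qquad \langle f(u_*),x-u_*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

The subgradient method with error level $\delta$ produces a sequence satisfying

$$\|x_{k+1}-P_C(x_k-\tau_kf(x_k))\|\le\delta.\tag{1.2}$$

Our starting point is Theorem 1.1 of Zaslavski [13]. There $\alpha,\epsilon,\bar r\in(0,1)$, $M>1$ and $D>2$. The mapping $f$ is bounded by $M$ on $B(u_*,D)$ and satisfies

$$\langle f(x),x-u_*\rangle\ge\alpha\|x-u_*\|^2\quad\text{for all }x\in C_{\bar r}.\tag{1.3}$$

The steps lie in an interval $[\tau_*,\tau^*]\subset(0,\alpha\epsilon^2/(8M^2))$, and $\delta<\min\{\bar r/2,\ \alpha\tau_*\epsilon^2/(64(D+1+M))\}$. The conclusion is that, for $x_0\in B(u_*,D-1)$, one has $\|x_k-u_*\|\le\epsilon$ whenever $k>16D^2/(\alpha\tau_*\epsilon^2)$. Thus accuracy $\epsilon$ is obtained with errors of order $\epsilon^4$ after a number of steps of order $\epsilon^{-4}$.

We allow more general growth. Fix $M,D>0$, $\delta\ge0$ and a function $\psi:[0,D]\to\mathbb R$ such that $\psi(0)\le0$ and

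$$2\psi(R)\bigl(\psi(R)-\psi(r)\bigr)\le M^2(R^2-r^2)\quad\text{if }0\le r\le R\le D\text{ and }\psi(R)>0.\tag{1.4}$$

We call a problem $(C,f,u_*)$ *admissible* if (1.1) holds and

$$\|f(x)\|\le M,\qquad\langle f(x),x-u_*\rangle\ge\psi(\|x-u_*\|)\quad\text{for all }x\in C_\delta\cap B(u_*,D).\tag{1.5}$$

**Remark 1.** Let $\alpha>0$. Condition (1.4) holds for $\psi(r)=\alpha r^2-\beta$ with $\beta\ge0$ if $M\ge\sqrt2\alpha D$. It holds for $\psi(r)=\alpha r^p$ with $p\ge1$ if $M^2\ge\max\{2,p\}\alpha^2D^{2p-2}$. In both cases it can be arranged by enlarging $M$.

**Remark 2.** If $f$ is continuous at $u_*$, then (1.3) forces $f(u_*)=0$, as one sees by taking $x=u_*-tf(u_*)$ and letting $t\downarrow0$. So (1.3) does not follow from strong monotonicity. If $f$ is strongly monotone on $C_\delta$ with constant $\alpha$ and $\|f(u_*)\|\le M$, then (1.1) gives

$$\langle f(x),x-u_*\rangle\ge\alpha\|x-u_*\|^2+\langle f(u_*),x-P_C(x)\rangle\ge\alpha\|x-u_*\|^2-M\delta,\qquad x\in C_\delta.$$

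The choice $\psi(r)=\alpha r^2-M\delta$ therefore covers strongly monotone problems with $f(u_*)\ne0$.

Put $d(r)=\psi(r)_+/M$. We shall see that $d(r)\le r/\sqrt2$. For $R\in(0,D]$ define

$$\theta(R)=\arcsin\frac{d(R)}R,\qquad
\gamma(R)=\begin{cases}\arcsin\dfrac{\delta}{d(R)}&\text{if }d(R)^2>\delta R,\\[2mm] \theta(R)&\text{otherwise.}\end{cases}$$

Fix $R_0\in(0,D]$ and set

$$R_{k+1}=R_k\cos(\theta_k-\gamma_k),\qquad\text{where }\theta_k=\theta(R_k),\ \gamma_k=\gamma(R_k),\ d_k=d(R_k).\tag{1.6}$$

Then

$$0\le\gamma_k\le\theta_k\le\pi/4,\qquad d_k\sin\gamma_k\le\delta,\qquad 0<R_{k+1}\le R_k.\tag{1.7}$$

Let $\lambda_k=1-\tan\gamma_k/\tan\theta_k$ if $\gamma_k<\theta_k$, and $\lambda_k=0$ otherwise.

Our main result consists of the next two theorems.

**Theorem 1.1.** *Let $(C,f,u_*)$ be admissible, $x_0\in C_\delta\cap B(u_*,R_0)$ and $\tau_k=(2-\lambda_k)d_k/M$. Suppose that for every $k\ge0$,*

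$$\|y_k-P_C(x_k-\tau_kf(x_k))\|\le\delta,\qquad x_{k+1}=(1-\lambda_k)x_k+\lambda_ky_k.\tag{1.8}$$

*Then $\|x_k-u_*\|\le R_k$ for every $k\ge0$.*

By a *method with $k$ steps* we mean any deterministic rule of the following kind. For $j=0,\dots,k-1$, it selects $(x_j,\tau_j)\in X\times[0,\infty)$ as a function of $y_0,\dots,y_{j-1}$ and receives an *answer* $y_j$ satisfying

$$\|y_j-P_C(x_j-\tau_jf(x_j))\|\le\delta.$$

It then returns a point $x_k$, which is a function of $y_0,\dots,y_{k-1}$. The rule may depend on all the parameters fixed above, but it has no other access to $C$ or $f$. Its own computations are exact, its memory is unlimited, and the points $x_j$ need not be feasible.

**Theorem 1.2.** *Let $k\ge1$ and $\dim X\ge2k+2$. For every method with $k$ steps there are an admissible problem with $0\in C$ and $\|u_*\|=R_0$, and answers $y_0,\dots,y_{k-1}$, such that*

$$\|x_k-u_*\|\ge R_k.$$

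*In this problem $C\subset B(u_*,R_0)$, $f(u_*)=0$, and both inequalities in (1.5) hold on the whole ball $B(u_*,D)$.*

Hence, in dimension at least $2k+2$, the number $R_k$ is the exact minimax error for admissible problems with $0\in C$ and $\|u_*\|\le R_0$. The single iteration (1.8), started at $0$, attains it for all these $k$ at once. If $\psi(r)=\alpha r^2$ and $R_0=D-1$, the problem in Theorem 1.2 satisfies (1.3), so the lower bound applies to the class studied in [13].

The iteration (1.2) can also be analyzed exactly.

**Theorem 1.3.** *Put $\Psi(r)=\sqrt{r^2-d(r)^2}+\delta$ and suppose that $\Psi(D)\le D$. Let $r_0\in(0,D]$ and $r_{k+1}=\Psi(r_k)$.*

(a) *If the problem is admissible, $x_0\in C_\delta\cap B(u_*,r_0)$ and (1.2) holds with $\tau_k=d(r_k)/M$, then $\|x_k-u_*\|\le r_k$ for all $k$.*

(b) *If $\dim X\ge2$, there is an admissible problem with the following property. For $\|x_0-u_*\|=r_0$ and any rule for choosing the steps, even one that knows $f$ and $u_*$, some sequence satisfying (1.2) has $\|x_k-u_*\|\ge r_k$ for all $k$.*

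For quadratic growth these recursions give simple estimates.

**Corollary 1.1.** *Let $\psi(r)=\alpha r^2-\beta$, where $\alpha>0$, $\beta\ge0$ and $M\ge\sqrt2\alpha D$. Put*

$$\rho=(M^2\delta/\alpha^2)^{1/3}.$$

*In the assertions about $r_k$, assume that $\Psi(D)\le D$. Then for $k\ge1$,*

$$R_k\le\rho+\sqrt{\frac\beta\alpha}+\frac M{\alpha\sqrt k},\qquad r_k\le2^{1/3}\rho+\sqrt{\frac\beta\alpha}+\frac M{\alpha\sqrt k}.\tag{1.9}$$

*If $\beta=0$, then also*

$$R_k\ge\max\bigl\{\min\{\rho,R_0\},\ (R_0^{-2}+2k\alpha^2/M^2)^{-1/2}\bigr\},\tag{1.10}$$

*and $r_k$ converges to the unique root $\rho'\in[0,D]$ of $r\bigl(1-\sqrt{1-\alpha^2r^2/M^2}\bigr)=\delta$. Moreover, $\rho'/\rho\to2^{1/3}$ as $\delta\downarrow0$.*

Suppose that $\beta=0$, $X$ is infinite-dimensional and $0<\epsilon<R_0$. Then accuracy $\epsilon$ can be guaranteed if $\delta<\alpha^2\epsilon^3/M^2$, and no method guarantees it if $\delta>\alpha^2\epsilon^3/M^2$. The iteration (1.2) already reaches accuracy $\epsilon$ for $k\ge4M^2/(\alpha\epsilon)^2$ when $\delta\le\alpha^2\epsilon^3/(16M^2)$. As $\delta\to0$, relaxation doubles the largest tolerable error.

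For steps taken arbitrarily from an interval, we record a routine estimate.

**Proposition 1.1.** *Suppose that (1.1) and (1.5) hold with $\psi(r)=\alpha r^2$, $\alpha>0$; condition (1.4) is not required. Let $0<\epsilon\le\min\{D,M/\alpha\}$, $0<\tau_*\le\tau_k\le\alpha\epsilon^2/(4M^2)$ and $\delta\le\alpha\tau_*\epsilon/4$. If (1.2) holds and $x_0\in C_\delta\cap B(u_*,D)$, then $\|x_k-u_*\|\le\epsilon/2+(1-\alpha\tau_*)^kD$ for all $k$.*

Under the hypotheses of [13] one has $x_1\in C_\delta\cap B(u_*,D)$. Applied from $x_1$, Proposition 1.1 gives the conclusion of that theorem for $k\ge1+(\alpha\tau_*)^{-1}\ln(2D/\epsilon)$.

The mapping constructed for Theorem 1.2 need not be monotone. Our last result shows that the cube root persists for strongly monotone mappings and in convex minimization.

**Theorem 1.4.** *Let $\alpha,\mu>0$, $0<\delta<\mu/(3\alpha)$, $r=(\mu^2\delta/\alpha^2)^{1/3}$ and $\dim X\ge k+3$. For every method with $k$ steps there are a closed convex set $C\ni0$, a point $u_*\in C$ with $\|u_*\|=r$, a mapping $f$, and answers, such that:*

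(i) *$f$ is strongly monotone on $X$ with constant $\alpha$, and $f(u_*)=0$;*

(ii) *$\|f(x)\|\le\mu+\alpha r+\alpha\|x-u_*\|$ for all $x\in X$;*

(iii) *$\|x_k-u_*\|\ge r$.*

*If $r$ is replaced by $r/2$, then $f$ can be taken to be a selection of the subdifferential of a continuous $\alpha$-strongly convex function.*

Consider $\alpha$-strongly monotone mappings bounded by $M>2\alpha D$ on $B(u_*,D)$, with $X$ infinite-dimensional and $\delta$ small. Take $\mu=M-2\alpha D$ in Theorem 1.4 and $\beta=M\delta$ in (1.9). It follows that the best limiting accuracy for this class lies between $(1-2\alpha D/M)^{2/3}\rho$ and $\rho+\sqrt{M\delta/\alpha}$.

We now indicate what comes from earlier work. For Lipschitz convex minimization, the monographs [15, 16] obtain accuracy of order $\delta^{1/2}$ in the objective, which under quadratic growth corresponds to $\delta^{1/4}$ in distance. An upper bound of order $\delta^{1/3}$ can be derived by standard perturbation arguments of the kind used in [8, 10], and that order alone is not the point of this paper.

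For $\delta=0$, (1.6) becomes $R_{k+1}^2=R_k^2-d(R_k)^2$. Recursions of this type are classical [3, 7], and we claim no novelty for the error-free case. The closest exact minimax theorems known to us also concern exact computations. They are due to Guille-Escuret, Goujaud, Ibrahim and Mitliagkas [6], under a restricted secant inequality, and to Wang [12], for Lipschitz convex functions with an error bound. Gösgens and Van Parys [5] prove nearly matching bounds on the objective gap when the subgradients are corrupted within a total budget. Lower bounds for a different weakening of the projection are given by Garber [2].

Relaxation is a standard device [1]. We choose directions orthogonal to earlier queries as in Nemirovski and Yudin [9], and our operator, which points away from a moving center, adapts the one in [6]. Theorem 1.4 uses the monotone operator of a saddle function, introduced by Rockafellar [4]. The new elements are the recursion (1.6) for $\delta>0$, the parameters which attain it, and the feasible sets of Lemmas 2.4 and 2.5. These sets keep the relevant information within the error $\delta$ for steps of every length.

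Theorems 1.2 and 1.4 make no assertion about randomized methods, about methods that know $C$ or evaluate $f$ separately, or about a fixed dimension as $k\to\infty$.

Section 2 collects the lemmas. Theorems 1.1, 1.2 and 1.3 are proved in Sections 3, 4 and 5. Section 6 treats Corollary 1.1 and Proposition 1.1, and Section 7 treats Theorem 1.4.

## 2. AUXILIARY RESULTS

We shall need the standard characterization of the projection [1].

**Proposition 2.1.** *Let $C\subset X$ be nonempty, closed and convex, $z\in X$ and $p\in C$. Then $p=P_C(z)$ if and only if $\langle z-p,q-p\rangle\le0$ for all $q\in C$.*

**Lemma 2.1.** *Let $0\le r\le R\le D$. Then:*

(i) $d(R)\le R/\sqrt2$;

(ii) $r^2-d(r)^2\le R^2-d(R)^2$;

(iii) *$r^2-2\kappa\psi(r)\le R^2-2\kappa Md(R)$ for $0\le\kappa\le d(R)/M$.*

*Proof.* All three assertions are clear if $d(R)=0$, so let $\psi(R)>0$. Assertion (i) follows from (1.4) with $r=0$, because $\psi(0)\le0$. Since $Md(r)\ge\psi(r)$, (1.4) gives

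$$d(R)^2-d(r)^2\le2d(R)(d(R)-d(r))\le R^2-r^2,$$

which is (ii). The inequality in (iii) is affine in $\kappa$. It holds at $\kappa=0$, and at $\kappa=d(R)/M$ it is (1.4). ∎

**Lemma 2.2.** *Let $u\in C$, $x,g\in X$, $\tau\ge0$ and $\lambda\in[0,1]$. Then*

$$\|(1-\lambda)x+\lambda P_C(x-\tau g)-u\|^2\le\|x-u\|^2-2\lambda\tau\langle g,x-u\rangle+\frac\lambda{2-\lambda}\tau^2\|g\|^2.$$

*Proof.* Put $p=x-P_C(x-\tau g)$. By Proposition 2.1, $\langle p-\tau g,p-(x-u)\rangle\le0$, that is,

$$\langle p,x-u\rangle\ge\tau\langle g,x-u\rangle-\tau\langle g,p\rangle+\|p\|^2.$$

Therefore

$$\|x-u-\lambda p\|^2\le\|x-u\|^2-2\lambda\tau\langle g,x-u\rangle+\lambda\bigl(2\tau\langle g,p\rangle-(2-\lambda)\|p\|^2\bigr).$$

The last bracket is at most $\tau^2\|g\|^2/(2-\lambda)$. ∎

**Lemma 2.3.** *Let the problem be admissible, $0<R\le D$, $x\in C_\delta\cap B(u_*,R)$, $\lambda\in[0,1]$ and $\tau=(2-\lambda)d(R)/M$. If $\|y-P_C(x-\tau f(x))\|\le\delta$, then $x'=(1-\lambda)x+\lambda y$ belongs to $C_\delta$ and*

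$$\|x'-u_*\|\le\sqrt{R^2-\lambda(2-\lambda)d(R)^2}+\lambda\delta.$$

*Proof.* The set $C_\delta$ is convex and contains $x$ and $y$. Put $r=\|x-u_*\|$ and $\kappa=\lambda\tau$, so that $0\le\kappa\le d(R)/M$. By Lemma 2.2, (1.5) and Lemma 2.1(iii),

$$\begin{aligned}\|(1-\lambda)x+\lambda P_C(x-\tau f(x))-u_*\|^2&\le r^2-2\kappa\psi(r)+\lambda(2-\lambda)d(R)^2\\&\le R^2-\lambda(2-\lambda)d(R)^2.\end{aligned}$$

Replacing the projection by $y$ increases the distance by at most $\lambda\delta$. ∎

We next construct the feasible set for Theorem 1.2. Fix $k\ge1$ and orthonormal vectors $w_0,\dots,w_k$. Put $h_j=R_j\sin(\theta_j-\gamma_j)$ for $j<k$, put $h_k=R_k$, and let

$$u_*=\sum_{i=0}^kh_iw_i,\qquad c_j=\sum_{i<j}h_iw_i\quad(0\le j\le k).$$

Let $Q_j$ be the orthogonal projection onto $\operatorname{span}\{w_j,\dots,w_k\}$, and let $A_j=\ker Q_j$. Thus $A_0\subset\dots\subset A_k$. Since $R_j^2=h_j^2+R_{j+1}^2$ for $j<k$, there are unit vectors $e_j$ such that

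$$Q_ju_*=u_*-c_j=R_je_j,\qquad Q_ie_j=(R_i/R_j)e_i\quad(j\le i\le k).\tag{2.1}$$

For $j<k$ define

$$n_j=\cos\gamma_j\,w_j+\sin\gamma_j\,e_{j+1},\qquad m_j=-\sin\gamma_j\,w_j+\cos\gamma_j\,e_{j+1},\qquad v_j=c_j+d_jn_j.$$

The vectors $n_j,m_j$ are orthonormal. From $R_je_j=h_jw_j+R_{j+1}e_{j+1}$ and $d_j=R_j\sin\theta_j$ we obtain

$$e_j=\sin\theta_j\,n_j+\cos\theta_j\,m_j,\qquad u_*-v_j=R_j\cos\theta_j\,m_j.\tag{2.2}$$

Finally, let

$$C=\operatorname{conv}\{c_0,\dots,c_k,\ v_0,\dots,v_{k-1},\ u_*\}.\tag{2.3}$$

**Lemma 2.4.** *Let $C$ be given by (2.3), $0\le j<k$, and $z=z_0+\sigma n_j$ with $z_0\in A_j$ and $\sigma\ge0$. Then $\|Q_{j+1}P_C(z)\|\le\delta$.*

*Proof.* Let $L$ be the convex hull of $u_*-c_j$ and of the points $c_i-c_j$ and $v_i-c_j$ with $i\ge j$. It lies in the range of $Q_j$. Put

$$\Pi=\operatorname{span}\{w_j,e_{j+1}\}=\operatorname{span}\{n_j,m_j\},\qquad K=\operatorname{conv}\{0,\ h_jw_j,\ d_jn_j,\ R_je_j\}.$$

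The four points defining $K$ are $c_j,c_{j+1},v_j,u_*$ translated by $-c_j$. Hence $K\subset L\cap\Pi$.

*Step 1. We show that $P_\Pi(L)\subset K$.* It is enough to consider $q-c_j$, where $q=c_i$ or $q=v_i$ with $i>j$. We have $\langle q-c_j,w_j\rangle=h_j$. The vector $u_*-q$ lies in the range of $Q_i$, and by (2.1) and (2.2), $\langle u_*-q,e_i\rangle$ equals $R_i$ or $R_i\cos^2\theta_i$. Therefore

$$\langle u_*-q,e_{j+1}\rangle=\frac{R_i}{R_{j+1}}\langle u_*-q,e_i\rangle\in[0,R_{j+1}].$$

Since $\langle u_*-c_j,e_{j+1}\rangle=R_{j+1}$, it follows that $\langle q-c_j,e_{j+1}\rangle\in[0,R_{j+1}]$. Thus $P_\Pi(q-c_j)$ lies on the segment from $h_jw_j$ to $h_jw_j+R_{j+1}e_{j+1}=R_je_j$.

*Step 2. If $\zeta\in\Pi$, $\langle\zeta,m_j\rangle\le0$ and $b=P_L(\zeta)$, then $\|Q_{j+1}b\|\le\delta$.* By Step 1, $P_\Pi(b)\in K\subset L$, and this point is at least as close to $\zeta$ as $b$ is. So $b\in K$.

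Each of the four points $q$ defining $K$ satisfies

$$0\le\langle q,n_j\rangle\le d_j,\qquad\langle q,e_{j+1}\rangle\ge0;$$

here we use $h_j\le R_j\sin\theta_j=d_j$. Hence $b=b_1n_j+b_2m_j$ with $0\le b_1\le d_j$, and $b_1n_j\in K$. If $b_2$ were positive, $b_1n_j$ would be strictly closer to $\zeta$ than $b$. Thus $b_2\le0$, and by (1.7),

$$\|Q_{j+1}b\|=\langle b,e_{j+1}\rangle=b_1\sin\gamma_j+b_2\cos\gamma_j\le d_j\sin\gamma_j\le\delta.$$

*Step 3.* Write

$$P_C(z)=(1-\kappa)p+\kappa(c_j+b),$$

where $\kappa\in[0,1]$, $b\in L$ and $p\in\operatorname{conv}\{c_i,v_i:i<j\}$. For $j=0$ take $\kappa=1$ and $p=0$. If $i<j$, then $Q_jc_i=0$ and

$$Q_jv_i=d_i\sin\gamma_i\,\frac{R_j}{R_{i+1}}\,e_j.$$

By (1.7), $Q_jp=\eta e_j$ with $0\le\eta\le\delta$. This proves the lemma if $\kappa=0$.

Let $\kappa>0$. Replacing $b$ by another point of $L$ keeps $(1-\kappa)p+\kappa(c_j+b)$ in $C$ and changes only its component in the range of $Q_j$. Since $Q_jz=\sigma n_j$, the minimality of $P_C(z)$ gives

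$$b=P_L(\zeta),\qquad\zeta=\kappa^{-1}\bigl(\sigma n_j-(1-\kappa)\eta e_j\bigr).$$

By (2.2), $\zeta\in\Pi$ and $\langle\zeta,m_j\rangle\le0$. Step 2 now yields $\|Q_{j+1}P_C(z)\|\le(1-\kappa)\eta+\kappa\delta\le\delta$. ∎

Theorem 1.4 uses a simpler set.

**Lemma 2.5.** *Let $r>\delta>0$ and $\ell>0$, let $e$ be a unit vector, and put $H=e^\perp$. Define*

$$Z=\{x'+te:x'\in H,\ \|x'\|\le\ell,\ 0\le t\le\delta\},\qquad C=\operatorname{conv}(Z\cup\{re\}).$$

*Let $\xi\in H$ be a unit vector, and let $s,a\ge0$ and $b>0$ satisfy*

$$ar\le b\ell,\qquad a(s+\ell)\le b\delta.\tag{2.4}$$

*Then for every $\tau\ge0$,*

$$\bigl\|P_C((s-\tau b)\xi+\tau ae)-P_{B(0,\ell)}((s-\tau b)\xi)\bigr\|\le\delta.$$

*Proof.* The set $C$ is weakly compact, hence closed. Put $z'=(s-\tau b)\xi$, $t=\tau a$, $z=z'+te$ and $p'=P_{B(0,\ell)}(z')$. We show that $P_C(z)=p'+\min\{t,\delta\}e$.

The point $p'+te$ is the projection of $z$ onto the cylinder $(H\cap B(0,\ell))+\mathbb Re$, which contains $C$. If $t\le\delta$, this point lies in $C$, and the claim follows.

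If $t>\delta$, then (2.4) gives $\tau b>s+\ell$ and

$$t-\delta\le\frac ab(\tau b-s-\ell)\le\frac\ell r(\|z'\|-\ell).$$

The point $p=p'+\delta e$ is the projection of $z$ onto $Z$, and

$$\langle z-p,re-p\rangle=-\ell(\|z'\|-\ell)+(t-\delta)(r-\delta)\le0.$$

By Proposition 2.1, $p=P_C(z)$. ∎

## 3. PROOF OF THEOREM 1.1

We show by induction that $x_k\in C_\delta\cap B(u_*,R_k)$. Suppose that this holds for some $k$. If $\gamma_k=\theta_k$, then $x_{k+1}=x_k$ and $R_{k+1}=R_k$.

Let $\gamma_k<\theta_k$, and omit the index $k$ from $R,d,\theta,\gamma,\lambda$. We have $d=R\sin\theta$, $\delta=R\sin\theta\sin\gamma$ and $(1-\lambda)d=R\cos\theta\tan\gamma$. Hence

$$R^2-\lambda(2-\lambda)d^2=R^2\cos^2\theta+(1-\lambda)^2d^2=\frac{R^2\cos^2\theta}{\cos^2\gamma}$$

and

$$\lambda\delta=R\sin\theta\sin\gamma-R\cos\theta\,\frac{\sin^2\gamma}{\cos\gamma}.$$

By Lemma 2.3, $x_{k+1}\in C_\delta$ and

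$$\|x_{k+1}-u_*\|\le R\cos\theta\cos\gamma+R\sin\theta\sin\gamma=R_{k+1}.$$

The induction is complete. ∎

## 4. PROOF OF THEOREM 1.2

We first attach a problem and a rule for answering to an arbitrary orthonormal system $w_0,\dots,w_k$. The system is then chosen to suit the method.

*The problem.* Let $C$ and $u_*$ be as in (2.3). Then $0=c_0\in C$ and $\|u_*\|=R_0$. By (2.1) and (2.2), $C\subset B(u_*,R_0)$.

Put $N(y)=y/\|y\|$ for $y\ne0$, and $N(0)=0$. For $x\in A_{k-1}$, let $j(x)$ be the least $j$ such that $x\in A_j$. Define

$$f(x)=\begin{cases}M\,N(x-v_{j(x)})&\text{if }x\in A_{k-1},\\ M\,N(x-u_*)&\text{otherwise.}\end{cases}$$

Then $\|f(x)\|\le M$ on $X$. Since $h_k>0$, we have $u_*\notin A_{k-1}$, so $f(u_*)=0$ and (1.1) holds.

Let $r=\|x-u_*\|\le D$. If $x\notin A_{k-1}$, then $\langle f(x),x-u_*\rangle=Mr\ge\psi(r)$ by Lemma 2.1(i).

Let $x\in A_{k-1}$, and put $j=j(x)$ and $s=\|x-c_j\|$. The vector $x-c_j$ lies in $A_j$ and is therefore orthogonal to $n_j$ and $m_j$. By (2.1) and (2.2),

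$$r^2=s^2+R_j^2,\qquad\|x-v_j\|^2=s^2+d_j^2,\qquad\langle x-v_j,v_j-u_*\rangle=0.$$

As $r\ge R_j$, Lemma 2.1(ii) gives

$$\langle f(x),x-u_*\rangle=M\|x-v_j\|=M\sqrt{r^2-R_j^2+d_j^2}\ge Md(r)\ge\psi(r).$$

Thus both inequalities in (1.5) hold on $B(u_*,D)$.

*The answers.* For $x\in A_{k-1}$, $j=j(x)$ and $\tau\ge0$, put

$$T(x,\tau)=(I-Q_{j+1})P_C(x-\tau f(x)).$$

We have

$$x-\tau f(x)=\bigl(x-t(x-c_j)\bigr)+td_jn_j,\qquad t=\frac{\tau M}{\sqrt{\|x-c_j\|^2+d_j^2}},\tag{4.1}$$

with $t=0$ if the denominator vanishes. The first term in (4.1) lies in $A_j$. By Lemma 2.4,

$$\|T(x,\tau)-P_C(x-\tau f(x))\|\le\delta.\tag{4.2}$$

The set $C$ lies in $\operatorname{span}\{w_0,\dots,w_k\}$, and its description in coordinates does not depend on the system. So the coordinates of $P_C(z)$ are fixed functions of $\langle z,w_0\rangle,\dots,\langle z,w_k\rangle$. For $z=x-\tau f(x)$, formula (4.1) shows that these numbers are determined by $j$, $\tau$, $\|x\|$ and $\langle x,w_i\rangle$, $i<j$. Consequently the following property holds:

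(P) $T(x,\tau)$ is a linear combination of $w_0,\dots,w_j$ whose coefficients depend only on $j$, $\tau$, $\|x\|$ and $\langle x,w_i\rangle$, $i<j$.

*The choice of the system.* Let $0\le l\le k$, and suppose that $w_i$ and $y_i$ have been chosen for $i<l$. The method then determines $x_l$, and also $\tau_l$ if $l<k$. Choose a unit vector $w_l$ orthogonal to

$$x_0,\dots,x_l,\ w_0,\dots,w_{l-1}.$$

This is possible because there are at most $2k+1$ such vectors.

All subsequent $w_i$ will also be orthogonal to $x_l$. Hence $x_l\in A_l$ for the completed system. If $l<k$, the index $j(x_l)\le l$ is already determined, and by (P) so is $T(x_l,\tau_l)$. We give the answer $y_l=T(x_l,\tau_l)$.

By (4.2), all these answers are legitimate for the problem attached to the completed system. Since $x_k\perp w_k$,

$$\|x_k-u_*\|\ge|\langle x_k-u_*,w_k\rangle|=h_k=R_k.$$

This is the required bound. ∎

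## 5. PROOF OF THEOREM 1.3

By Lemma 2.1, $\Psi$ is nondecreasing and positive on $(0,D]$. Since $\Psi(D)\le D$, all $r_k$ lie in $(0,D]$. Part (a) follows by induction from Lemma 2.3 with $\lambda=1$.

For (b), take $C=X$, $u_*=0$ and $f(0)=0$. For each $x\ne0$ choose a unit vector $x^\perp$ orthogonal to $x$. With $r=\min\{\|x\|,D\}$, put

$$f(x)=\frac{M\|x\|}r\Bigl(\sin\theta(r)\,\frac x{\|x\|}+\cos\theta(r)\,x^\perp\Bigr).$$

If $0<\|x\|\le D$, then $\|f(x)\|=M$ and $\langle f(x),x\rangle=Md(\|x\|)$. So the problem is admissible. For every real $\tau$,

$$\|x-\tau f(x)\|\ge\|x\|\cos\theta(r)\ge\sqrt{r^2-d(r)^2}.$$

Suppose that $\|x_k\|\ge r_k$, and put $z=x_k-\tau_kf(x_k)$. By Lemma 2.1, $\|z\|\ge\sqrt{r_k^2-d(r_k)^2}>0$. The point $x_{k+1}=z+\delta z/\|z\|$ satisfies (1.2), and $\|x_{k+1}\|\ge r_{k+1}$. ∎

## 6. PROOFS OF COROLLARY 1.1 AND PROPOSITION 1.1

*Proof of Corollary 1.1.* Put $a=\alpha/M$ and $\sigma=\sqrt{\beta/\alpha}$. Then $\delta=a^2\rho^3$, and $d(R)\ge aR(R-\sigma)$ for $\sigma\le R\le D$. We use the following observation. If $S_0,\dots,S_k$ are positive and

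$$S_{j+1}\le S_j-a^2S_j^3/2\qquad(j<k),\tag{6.1}$$

then $S_{j+1}^{-2}\ge S_j^{-2}+a^2$, and hence $S_k\le1/(a\sqrt k)$.

Let $S_j=R_j-\sigma-\rho$. This sequence is nonincreasing, so we may assume that $S_0,\dots,S_k$ are positive. For $j<k$,

$$\sin\theta_j\ge a(R_j-\sigma)>a\rho,\qquad\frac\delta{d_j}\le\frac{a\rho^3}{R_j(R_j-\sigma)}\le a\rho.$$

Thus $\sin\gamma_j=\delta/d_j$ and $\sin(\theta_j-\gamma_j)\ge\sin\theta_j-\sin\gamma_j\ge aS_j$. It follows that $R_{j+1}\le R_j(1-a^2S_j^2/2)$. As $R_j\ge S_j$, we obtain (6.1) and the first estimate in (1.9).

For the second estimate, put $b=\sigma+2^{1/3}\rho$. We may assume that $b<D$. For positive $r\in[b,D]$,

$$\Psi(r)\le r-\frac{d(r)^2}{2r}+\delta\le r-\frac{a^2}2\bigl((r-\sigma)^3-2\rho^3\bigr)\le r-\frac{a^2}2(r-b)^3.$$

In particular $\Psi(b)\le b$; this is also true when $b=0$. So $\Psi$ maps $[0,b]$ into itself. If $r_k>b$, then the numbers $S_j=r_j-b$, $j\le k$, are all positive and satisfy (6.1). This proves (1.9).

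Now let $\beta=0$. If $R_k\le\rho$, then $R_{k+1}=R_k$. If $R_k>\rho$, then $\sin\gamma_k\le a\rho$, while $R_k\cos\theta_k\ge\rho\sqrt{1-a^2\rho^2}$ by Lemma 2.1(ii). Hence

$$R_{k+1}=R_k\cos\theta_k\cos\gamma_k+\delta\ge\rho(1-a^2\rho^2)+\delta=\rho.$$

Also $R_{k+1}\ge R_k\cos\theta_k$ and $\cos^2\theta_k\ge1/2$, so

$$R_{k+1}^{-2}\le R_k^{-2}(1+\tan^2\theta_k)\le R_k^{-2}+2a^2.$$

These facts give (1.10).

Finally, $r-\Psi(r)=r(1-\sqrt{1-a^2r^2})-\delta$ is continuous and strictly increasing. It is nonpositive at $0$ and nonnegative at $D$, so it has a unique zero $\rho'$. As $\Psi$ is continuous and nondecreasing, $r_k$ converges monotonically to $\rho'$. For $\delta>0$, the equation for $\rho'$ can be written as

$$(\rho'/\rho)^3=1+\sqrt{1-a^2\rho'^2},$$

and the right-hand side tends to $2$ as $\delta\downarrow0$. ∎

*Proof of Proposition 1.1.* Put $b_k=\epsilon/2+(1-\alpha\tau_*)^k(D-\epsilon/2)$, so that $\epsilon/2\le b_k\le D$. Note that $2\alpha\tau_k\le1$. Suppose that $x_k\in C_\delta\cap B(u_*,b_k)$. Then $x_{k+1}\in C_\delta$, and Lemma 2.2 with $\lambda=1$ gives

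$$\begin{aligned}\|x_{k+1}-u_*\|&\le\sqrt{(1-2\alpha\tau_k)b_k^2+\tau_k^2M^2}+\delta\\&\le(1-\alpha\tau_k)b_k+\frac{\tau_k^2M^2}{2b_k}+\delta\\&\le(1-\alpha\tau_k)b_k+\frac{\alpha\tau_k\epsilon}2\le b_{k+1}.\end{aligned}$$

The assertion follows by induction. ∎

## 7. PROOF OF THEOREM 1.4

We prove both assertions together. In Case 1 let $r=(\mu^2\delta/\alpha^2)^{1/3}$, and in Case 2 let $r$ be half of this number. In both cases $r>\delta$. Define $\ell$, $a(s)$ and $b(s)$ as follows.

*Case 1.* Put $\ell=\alpha r^2/\mu$, $a(s)=\mu(\ell-s)_+/r$ and $b(s)=\mu+\alpha s$. Then $a(s)r\le\mu\ell$ and $a(s)(s+\ell)\le\mu\ell^2/r=\mu\delta$.

*Case 2.* Put $\ell=2\alpha r^2/\mu$. For $s<\ell$, put $a(s)=\alpha r$ and $b(s)=\mu/2+\alpha s$. Then $a(s)r=\mu\ell/2$ and $a(s)(s+\ell)\le2\alpha r\ell=\mu\delta/2$. For $s\ge\ell$, put $a(s)=0$ and $b(s)=\mu+\alpha s$.

In both cases (2.4) holds for every $s\ge0$.

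Fix a unit vector $w$. Write $\hat x=x/\|x\|$ for $x\ne0$, and $\hat0=w$. Run the method with the answers

$$y_j=P_{B(0,\ell)}\bigl(x_j-\tau_jb(\|x_j\|)\hat x_j\bigr).$$

Choose a unit vector $e$ orthogonal to $w,x_0,\dots,x_k$. Let $H$ and $C$ be as in Lemma 2.5, and put $u_*=re$. Then $0\in C$ and $\|x_k-u_*\|\ge r$.

It remains to construct a mapping $f$ with properties (i) and (ii) such that

$$f(x)=b(\|x\|)\hat x-a(\|x\|)e\qquad\text{for }x\in H.\tag{7.1}$$

Indeed, Lemma 2.5 then shows that all the answers are legitimate. Write $x=x'+te$ with $x'\in H$, and put $s=\|x'\|$. In both cases $f$ will have the form

$$f(x)=\alpha x+\xi(x)-\eta(x)e,\qquad\xi(x)\in H,\quad\|\xi(x)\|\le\mu,\quad0\le\eta(x)\le\alpha r.\tag{7.2}$$

This implies (ii), because $f(x)=\alpha(x-u_*)+\xi(x)+(\alpha r-\eta(x))e$.

*Case 1.* Define

$$\Lambda(x',t)=\mu s+\mu\min\{\ell t/r,\ (\ell-s)_+t/r,\ (\ell-s)_+\}.$$

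This function is concave in $t$, with slopes in $[0,\mu\ell/r]=[0,\alpha r]$. For $t\le0$, $0\le t\le r$ and $t\ge r$, it equals, respectively,

$$\mu(s+\ell t/r),\qquad\mu\bigl((1-t/r)s+(t/r)\max\{s,\ell\}\bigr),\qquad\mu\max\{s,\ell\}.$$

So it is convex and $\mu$-Lipschitz in $x'$.

At each $x$, choose a subgradient $\xi(x)$ in $x'$ and a supergradient $\eta(x)$ in $t$. For $x\in H$ take $\xi(x)=\mu\hat x$ and $\eta(x)=a(s)$. At $u_*$ take $\xi=0$ and $\eta=\alpha r$. These choices are permitted by the formulas above, and with (7.2) they give (7.1) and $f(u_*)=0$.

For $g(x)=\xi(x)-\eta(x)e$ and any two points $p=p'+t_1e$ and $q=q'+t_2e$,

$$\Lambda(q',t_1)-\Lambda(p',t_2)\ge\langle g(p),q-p\rangle.$$

Adding the same inequality with $p$ and $q$ interchanged shows that $g$ is monotone. Hence $f=\alpha I+g$ satisfies (i).

*Case 2.* Define the continuous $\alpha$-strongly convex function

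$$F(x)=\frac\alpha2\|x\|^2+\max\Bigl\{\mu s-\alpha r^2,\ \frac\mu2s-\alpha rt\Bigr\}.$$

Let $x\ne u_*$. If the first expression in the maximum is at least the second, take $\xi(x)=\mu\widehat{x'}$ and $\eta(x)=0$. Otherwise take $\xi(x)=\frac\mu2\widehat{x'}$ and $\eta(x)=\alpha r$. At $u_*$ both expressions equal $-\alpha r^2$, and we take $\xi=0$ and $\eta=\alpha r$.

Then (7.2) defines a selection of $\partial F$ with $f(u_*)=0$, so (i) holds. On $H$, the second expression exceeds the first exactly when $s<\ell$. This gives (7.1) and completes the proof. ∎
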